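# THE CRITICAL COOLING SCHEDULE FOR SELF-SCALING METROPOLIS-TYPE ANNEALING IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical cooling schedule is determined for Metropolis-type annealing on $\mathbb R^d$, $d\ge2$, when the step size is controlled by the acceptance rate. The scale of the Gaussian proposal is multiplied by $e^{\gamma}$ after each acceptance and by $e^{-\gamma'}$ after each rejection. The critical schedule is not logarithmic. It is a constant multiple of $(\log k)^{-1+1/d}\exp(-\sqrt{8\gamma\log k/d})$, and the constant is computed exactly for generic cost functions. Above it the algorithm converges to the global minima with probability one, and below it the algorithm is trapped with positive probability. Barrier heights play no part: the depth of a local minimum is replaced by the $d$th root of its Hessian determinant times its squared distance from the set of lower values. In particular, one explicit schedule succeeds for every smooth cost function of power growth. Of two global minima, the algorithm selects the sharper one, which has the smaller weight in the Gibbs limit.

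**Key words.** global optimization, simulated annealing, adaptive step size, cooling schedules, nonreversible Markov chains

**AMS subject classifications.** 65K10, 90C26, 60J05, 60F10

## 1. Introduction.

Let $U(\cdot)$ be a smooth function on $\mathbb R^d$ that attains its minimum $U^*$ on a set $S^*$. A Metropolis-type annealing algorithm searches for $S^*$ by proposing $Y_k=X_k+b_kW_k$, where $W_k$ is standard Gaussian, and setting

$$X_{k+1}=\begin{cases}Y_k&\text{with probability }\exp(-[U(Y_k)-U(X_k)]^+/T_k),\\ X_k&\text{otherwise.}\end{cases}\tag{1.1}$$

The basic questions are how to choose the step sizes $b_k$, and how fast the temperatures $T_k$ may then tend to zero.

On a finite state space, Hajek [10] showed that $T_k=C/\log k$ succeeds exactly when $C$ is at least the depth of the deepest nonglobal minimum. The Langevin diffusion also has a logarithmic threshold set by barrier heights [3], [11], and Fournier and Tardif [5] proved convergence above it on $\mathbb R^d$ under very weak growth conditions. Gelfand and Mitter [6] treated a version of (1.1) on $\mathbb R^d$ by comparison with the diffusion. They prescribe $b_k^2=B/(k\log\log k)$ and $T_k=C/\log\log k$, with $C$ above a constant depending on $U(\cdot)$, and prove that $X_k$ converges in law to the zero-temperature Gibbs measure. On a bounded domain, much faster cooling is possible if the proposal densities have a prescribed lower bound, either constant [2] or nonsummable [7].

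In computations, the step size is often not prescribed. The appropriate scale depends on the unknown curvature of $U(\cdot)$, so it is found by feedback: steps are lengthened when proposals are accepted and shortened when they are rejected. This is the principle of the algorithm of Corana, Marchesi, Martini, and Ridella [4], [9]. The results above do not cover it. The feedback destroys reversibility, the Gibbs measure is no longer invariant, and the proposal densities have no useful deterministic lower bound.

The closest earlier work concerns two limiting cases. At zero temperature, the rule studied here is the $(1+1)$ evolution strategy in the form of [13]; see also [1]. Glasmachers [8] gave conditions under which it has a critical limit point, which need not be a global minimum. At fixed temperature, Vihola [18] proved ergodicity when the feedback gain tends to zero. Locatelli [14] analyzed annealing with a different feedback, driven by an estimate of $U^*$. We know of no earlier convergence theorem for annealing with unconstrained acceptance-rate control.

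In this paper, we prove such a theorem and find the exact threshold. Let $b_k$ be multiplied by $e^\gamma$ after an acceptance and by $e^{-\gamma'}$ after a rejection. For $k\ge2$, put

$$N_k=\sqrt{\frac{2\log k}{\gamma d}},\qquad t_k=N_k^{-2+2/d}\,e^{-2\gamma N_k}.\tag{1.2}$$

Roughly stated, our main result is that the schedule $T_k=Ct_k$ succeeds with probability one if $C>C_0$ and fails with positive probability if $C<C_0$, where

$$C_0=\kappa\,\sup_m\ (\det HU(m))^{1/d}\operatorname{dist}\big(m,\{U<U(m)\}\big)^2.\tag{1.3}$$

Here $HU$ is the Hessian, $m$ ranges over the nonglobal local minima, and $\kappa$ is an explicit function of $d$ and $\gamma$.

The sequence $t_k$ decays faster than every negative power of $\log k$, and more slowly than every negative power of $k$. Thus feedback removes the logarithmic limit on cooling, but does not justify polynomial or geometric cooling. Since $U(\cdot)$ enters only through $C_0$, the schedule $T_k=\exp(-\sqrt{8\gamma\log k/d})$ works without any knowledge of the landscape. We also obtain a rate of convergence, and show that the Gibbs limit law of [6] does not persist under feedback.

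Gelfand and Mitter [6, Remark 1] observed that a Metropolis chain is less local than a gradient algorithm, although under their scaling the difference disappears in the limit. Under feedback it determines the limit. The chain leaves a well by a rare string of acceptances, which inflates the step size until one move clears the barrier.

In § 2 we prove a drift inequality valid for all step sizes at once, and deduce that $U(X_k)$ converges under any step-size rule. In § 3 we state the results for the self-scaling algorithm. They are proved in § 4.

## 2. Metropolis-type algorithms with arbitrary step sizes.

Throughout, $d\ge2$. We write $B(x,r)$ for an open ball, $\operatorname{vol}$ for Lebesgue measure, and $|\cdot|$ for the Euclidean or operator norm. Also, $a\wedge b$ and $a\vee b$ are the minimum and maximum, $[a]^+=a\vee0$, and "w.p.1" means with probability one. A local minimum $m$ is *nondegenerate* if $HU(m)$ is positive definite. The letter $c$ denotes a constant in $(0,\infty)$ that may differ at each occurrence. The temperatures $T_k>0$ are deterministic.

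*Condition* 1. $U(\cdot)$ is $C^\infty$, and there is $p>0$ such that, as $|x|\to\infty$,

$$\liminf\frac{\langle\nabla U(x),x\rangle}{|x|^p}>0,\qquad |\nabla U(x)|=O(|x|^{p-1}),\qquad |HU(x)|=O(|x|^{p-2}).$$

Under this condition, $U(x)$ lies between two positive multiples of $|x|^p$ for large $|x|$, and the critical points form a compact set.

### 2.1. A drift inequality.

Fractional powers of the inverse Gibbs density are standard Lyapunov functions for Metropolis chains [16]. The point of the next lemma is its uniformity in the step size. Its first case uses the linearization idea of [6, Lemma 1].

**LEMMA 1.** *Let $0<\theta<1$ and $\bar\theta=\theta\wedge(1-\theta)$. There is $\varepsilon_0=\varepsilon_0(\theta,d)>0$ with the following property. Let $g=|\nabla U(x)|$, let $r,\tau>0$, and let $A\supset B(x,r)$ be a Borel set. Assume that*

(i) $|HU|\le g/r$ *on* $B(x,r)$;

(ii) $\tau\le\varepsilon_0gr$;

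(iii) $\int_Ae^{-\bar\theta|U(y)-U(x)|/\tau}\,dy\le\varepsilon_0r^d$.

*If $X'$ results from one step of* (1.1) *from $x$, with any step size $b>0$ and any temperature $T\le\tau$, then*

$$E\{e^{\theta(U(X')-U(x))/\tau}1_A(X')\}\le1-\varepsilon_0\big((b/r)^2\wedge(r/b)^d\big).\tag{2.1}$$

*Proof.* By rescaling space and energy, assume that $r=g=1$. Put $\Delta=U(x+bW)-U(x)$ and $W^1=\langle\nabla U(x),W\rangle$. Then $|\Delta-bW^1|\le b^2|W|^2/2$ when $b|W|<1$. Since $T\le\tau$, the left side of (2.1) is at most $1+I$, where

$$I=E\{\psi(\Delta/\tau)1_A(x+bW)\},\qquad \psi(z)=(e^{\theta z}-1)e^{-[z]^+}.$$

The function $\psi$ is bounded by $1$ in absolute value and is $1$-Lipschitz. Also,

$$\psi(z)+\psi(-z)=-(1-e^{-\theta|z|})(1-e^{-(1-\theta)|z|}).$$

For $\tau\le1$, it follows that

$$I\le E\psi(bW^1/\tau)+\frac{db^2}{2\tau}+2P\{b|W|\ge1\}\le-c_1\Big(\frac{b^2}{\tau^2}\wedge1\Big)+\frac{3db^2}{\tau}.$$

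Let $c_2=c_1/6d$ and take $\varepsilon_0\le c_2\wedge1$. If $b^2\le c_2\tau$, the positive term is at most half the size of the negative one. Thus $I\le-c_1(b^2\wedge1)/2$ in this case.

For larger $b$, use $\psi(z)\le e^{-\bar\theta|z|}-1_{\{z<0\}}$. On the event $\{|W|<1\wedge b^{-1},\ W^1<-|W|/2\}$, we have $\Delta<0$ and $x+bW\in A$. Hence

$$I\le I'-c_3(1\wedge b^{-d}),\qquad I'=E\{e^{-\bar\theta|\Delta|/\tau}1_A(x+bW)\}.$$

Choose $\eta\in(0,1)$ with $P\{|W^1|\le\eta|W|^2\}\le c_3/4$. If $c_2\tau<b^2\le\eta^2$, then off this event $b|W|<1$ and $|\Delta|/\tau\ge\sqrt{c_2/\tau}\,(|W^1|-\eta|W|^2)$. So $I'\le c_3/2$ when $\varepsilon_0$ is small.

Finally, if $b>\eta$, then (iii) gives $I'\le\varepsilon_0b^{-d}\le c_3(1\wedge b^{-d})/2$ for small $\varepsilon_0$. □

### 2.2. Convergence of the energy.

**THEOREM 1.** *Assume Condition* 1 *and $T_k\log k\to0$. Let $\{X_k\}$ follow* (1.1)*, where each $b_k>0$ is an arbitrary measurable function of the past. Then $U(X_k)$ converges to a finite limit w.p.1.*

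*Proof.* We use Lemma 1 with $\theta=\frac12$ and $A=\mathbb R^d$.

First take $\tau=\sup_kT_k$ and $r=c|x|$ with $c$ small. Then (i) and (ii) hold for large $|x|$. To check (iii), substitute $y=|x|z$. Outside a suitable fixed annulus, $|U(|x|z)-U(x)|\ge c|x|^p(1+|z|^p)$. Inside it, the radial derivative of $z\mapsto U(|x|z)$ is at least $c|x|^p$. The integral in (iii) is therefore $o(|x|^d)$.

Consequently $e^{U(X_k)/2\tau}$, started at any time and stopped on entering a certain fixed ball, is a nonnegative supermartingale. It cannot tend to infinity, so $\liminf U(X_k)<\infty$ w.p.1.

Next let $[u,u+\delta]$ contain no critical value. For $a$ in this interval, $\int e^{-|U-a|/2\tau}\,dy$ decreases to $\operatorname{vol}\{U=a\}=0$ as $\tau\downarrow0$, uniformly by Dini's theorem. Thus Lemma 1 applies on $\{u\le U\le u+\delta\}$, with a fixed $r$, for all small $\tau$.

Put $\tau_n=\sup_{k\ge n}T_k$, so that $\tau_n\log n\to0$. Consider the event that $U(X_n)<u$ and that the next value of $U(X_k)$ outside $[u,u+\delta]$ exceeds $u+\delta$. Since $\psi\le1$, the conditional mean of $e^{(U(X_{n+1})-u)/2\tau_n}$ is at most $2$ when $U(X_n)<u$. By optional stopping, the event has probability at most $2e^{-\delta/2\tau_n}$ for large $n$. This is summable, so the interval is upcrossed only finitely often w.p.1.

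The critical values form a compact set, which has measure zero by Sard's theorem [17]. Every open interval therefore contains an interval of the above kind with rational endpoints. Hence $\liminf U(X_k)=\limsup U(X_k)$ w.p.1. □

## 3. Self-scaling annealing algorithms.

We now specify the step sizes and identify the limit in Theorem 1.

**Self-Scaling Annealing Algorithm.** Fix $\gamma,\gamma'>0$, $X_0\in\mathbb R^d$, and $b_0>0$. Generate $X_{k+1}$ by (1.1), and set

$$b_{k+1}=\begin{cases}e^{\gamma}b_k&\text{if }Y_k\text{ is accepted},\\ e^{-\gamma'}b_k&\text{if }Y_k\text{ is rejected}.\end{cases}\tag{3.1}$$

The target acceptance rate is $\gamma'/(\gamma+\gamma')$, and may be any number in $(0,1)$. The theorems below concern this algorithm and hold for every choice of $\gamma,\gamma',X_0,b_0$.

The form of (1.2) can be understood heuristically. Near a nondegenerate minimum, the feedback keeps $b$ of order $\sqrt T$, and a proposal with larger $b$ is accepted with probability about $(\sqrt T/b)^d$. If $T=e^{-2\gamma N}$, then $N$ consecutive acceptances bring $b$ to order one. Their probability is roughly $\prod_{i\le N}e^{-\gamma di}\approx e^{-\gamma dN^2/2}$, which equals $1/k$ when $N=N_k$.

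**THEOREM 2.** *Assume Condition* 1*. If $T_k/t_k\to\infty$ and $T_k\log k\to0$, then $X_k\to S^*$ w.p.1.*

This includes $T_k=A\exp(-\sqrt{8\gamma\log k/d})$ for every $A>0$. No nondegeneracy is assumed, and there may be infinitely many local minima.

To state the exact threshold, put $\alpha=d/2-1$. Let $\Lambda=4$ if $d=2$, and let

$$\Lambda=\frac1{\Gamma(d/2)}\Big(\frac{\alpha}{eJ}\Big)^{\alpha},\qquad J=\int_0^1(u(1-u))^{1/\alpha}\,du,\qquad\text{if }d\ge3.\tag{3.2}$$

For a local minimum $m$, put $\lambda(m)=(\det HU(m))^{1/d}$. If $m\notin S^*$, let $D(m)$ be its distance from $\{U<U(m)\}$. Define

$$\kappa=\frac{e^{1-\gamma}}{d\,\Lambda^{2/d}},\qquad C_0=\kappa\sup_m\lambda(m)D(m)^2,\tag{3.3}$$

where the supremum is over the nonglobal local minima and is zero if there are none. Condition 1 makes $C_0$ finite. For $d=2$, we have $\kappa=e^{1-\gamma}/8$.

*Condition* 2. If $m\notin S^*$ is a nondegenerate local minimum, then no other local minimum has the value $U(m)$.

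This holds, in particular, for Morse functions with distinct critical values.

**THEOREM 3.** *Assume Conditions* 1 *and* 2.

(a) *If $T_k/t_k\to C\in(C_0,\infty)$, then $X_k\to S^*$ w.p.1.*

(b) *If $\limsup T_k/t_k<C_0$, then there is a local minimum $m\notin S^*$ such that, for each neighborhood of $m$, with positive probability $X_k$ lies in that neighborhood for all $k\ge1$.*

The last theorem describes the approach to $S^*$.

**THEOREM 4.** *Assume the hypotheses of Theorem* 3(a)*, and that the global minima are nondegenerate.*

(a) *If $S^*$ is a single point, then $U(X_k)-U^*=O(T_k(\log k)^{3/2})$ w.p.1.*

(b) *If $S^*=\{m_1,m_2\}$, $\lambda(m_1)<\lambda(m_2)$, and $C>e^{4\gamma}\kappa\lambda(m_1)|m_1-m_2|^2$, then $X_k\to m_2$ in probability.*

For comparison, the limit law in [6] gives $m_i$ a weight proportional to $\lambda(m_i)^{-d/2}$ [12], and so favors $m_1$.

## 4. Proofs of Theorems 2, 3, and 4.

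We first state three estimates and derive the theorems from them. The estimates are proved in §§ 4.3–4.5. Condition 1 is assumed throughout.

Given a constant $C>0$ and a large integer $k$, write

$$N=N_k,\qquad\tau=Ct_k,\qquad s=\sqrt{N\tau}.$$

Then $k=e^{\gamma dN^2/2}$ and $\tau^{d/2}=e^{-\gamma dN+O(\log N)}$. Uniformly for $k/2\le i\le k$, we have $N_i-N_k\to0$ and $t_i/t_k\to1$. Also, $\sum_ka^{N_k}/k<\infty$ for $0<a<1$.

All step sizes belong to $\mathcal B=\{b_0e^{i\gamma+j\gamma'}:i,j\in\mathbb Z\}$. For $\lambda,D,v>0$, define

$$f(v)=\Lambda\Big(\frac{Ce^\gamma}{\lambda v}\Big)^{d/2},\qquad \rho_k=\rho_k(C/\lambda,D)=\sup\{f(v)e^{-D^2/2v}:v=N_kb^2,\ b\in\mathcal B\}.$$

The function $f(v)e^{-D^2/2v}$ is uniformly continuous in $\log v$. Its maximum, attained at $v=D^2/d$, is $\rho^*=(C/(\kappa\lambda D^2))^{d/2}$. Since $\log N_k\to\infty$ with increments tending to zero,

$$e^{-\gamma d}\rho^*\le\rho_k\le\rho^*,\qquad\limsup_k\rho_k=\rho^*,\qquad\max_{k/2\le i\le k}|\rho_i-\rho_k|\to0.\tag{4.1}$$

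A *trial* is a run of $\lceil N^3\rceil$ steps of the algorithm, with temperatures in $[\tau,1]$, from a state $(x,b)$ with $b\in\mathcal B\cap[k^{-3},k^3]$. For $m^*\in S^*$, let

$$E_k(m^*)=\{y\in B(m^*,\sqrt\tau):U(y)\le U^*+\tau\}.$$

This set has volume at least $c\tau^{d/2}$. In the following lemmas, "large $k$" is uniform in the starting state and in the admissible temperatures.

**LEMMA 2.** *Let $m^*\in S^*$, $u\ge U^*$, and $a>1$.*

(a) *If $C$ is large enough, then for large $k$ every trial with $|U(x)-u|\le1$ hits $E_k(m^*)$ with probability at least $a^N/k$.*

(b) *Let $C>0$ be arbitrary, and suppose that the set $S_u$ of nondegenerate local minima with value $u$ is finite, possibly empty. There are $\delta,M>0$ such that the same bound holds, for large $k$, whenever $|U(x)-u|\le\delta$ and $\operatorname{dist}(x,S_u)\ge Ms$.*

In the next two lemmas, $m$ is a nondegenerate local minimum, $D,\varepsilon>0$, and $\rho_k=\rho_k(C/\lambda(m),D)$.

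**LEMMA 3.** *There is $\eta>0$ such that the following holds for every $M$ and all large $k$. A trial with $|x-m|\le Ms$ and temperatures in $[\tau,2\tau]$ hits any given Borel set $E\subset B(m,D+\eta)\cap\{U\le U(m)+\tau\}$ with probability at least*

$$\operatorname{vol}(E)\,(e^{-\varepsilon}\rho_k)^N/k.$$

Let $G_k$ be the component of $\{U\le U(m)+N^3\tau\}$ containing $m$. For large $k$, these sets decrease to $\{m\}$. Call a state $(x,b)$ *$k$-settled at $m$* if $x\in G_k$, $U(x)\le U(m)+\tau$, and $b\le N\sqrt\tau$. Put

$$Q_k=\int\exp\big(-[U(y)-U(m)-N^3\tau]^+/\tau\big)\,dy.$$

The sequence $Q_k$ is bounded. If $m\in S^*$ and all global minima are nondegenerate, then $Q_k=e^{-\gamma dN+O(\log N)}$.

**LEMMA 4.** *Suppose that $U>U(m)$ on $B(m,D)\setminus\{m\}$. Let $k$ be large, and let $T_i\le Ct_i$ for all $i\ge k$. If the state at a time $n\ge k$ is $k$-settled at $m$, then the conditional probability of leaving $G_k$ in the next $L\le\infty$ steps is at most*

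$$\sum_{k\le i<k+L}Q_i\,(e^{\varepsilon}\rho_i)^{N_i}/i.$$

### 4.1. Proof of Theorems 2 and 3.

We begin with Theorems 2 and 3(a). By Theorem 1, $\{X_k\}$ is bounded and $U(X_k)\to U_\infty$ w.p.1.

For $x$ in a compact set and $T\le1$, the acceptance probability is at most

$$b^{-d}\int e^{-[U(y)-U(x)]^+}\,dy\le cb^{-d},\tag{4.2}$$

and the rejection probability is at most $cb/T$. Also, $T_n\ge n^{-1/2}$ for large $n$. By the Borel–Cantelli lemma, w.p.1 only finitely many proposals are accepted with $b_n\ge n^2$, and only finitely many are rejected with $b_n\le n^{-2}$. It follows from (3.1) that

$$e^{-\gamma'}n^{-2}\le b_n\le e^\gamma n^2\quad\text{for all large }n,\quad\text{w.p.1.}\tag{4.3}$$

Let $\Omega_k(u,\delta)$ be the event that $|U(X_n)-u|\le\delta$ and $k^{-3}\le b_n\le k^3$ for all $n\in[k/2,k]$. On $\{|U_\infty-u|<\delta\}$, it occurs for all large $k$ w.p.1.

Fix $u>U^*$. We will find $\delta>0$ and $a>1$ such that, for infinitely many $k$, every trial within $[k/2,k]$ that starts in $\{|U-u|\le\delta\}$ leaves this set with probability at least $a^N/k$. Splitting $[k/2,k]$ into consecutive trials then gives

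$$P(\Omega_k(u,\delta))\le(1-a^N/k)^{ck/N^3}\to0$$

along these $k$. Hence $P\{|U_\infty-u|<\delta\}=0$. Countably many such intervals cover $(U^*,\infty)$, so $U_\infty=U^*$ w.p.1.

For Theorem 2, the required bound is Lemma 2(a), with $\delta<1\wedge(u-U^*)$. Indeed, for every $C$, the temperatures on $[k/2,k]$ eventually lie in $[Ct_k,1]$.

For Theorem 3(a), apply the lemmas with a constant $C_-\in(C_0\vee C/2,\,C)$ in place of $C$. The temperatures on $[k/2,k]$ eventually lie in $[\tau,2\tau]$. By Condition 2, $S_u$ has at most one point. If it is empty, Lemma 2(b) suffices.

If $S_u=\{m\}$, it remains to treat starting points with $|x-m|\le Ms$. Take $D=D(m)$, so that $\rho^*>1$. By (4.1), there are $\varepsilon>0$ and $a>1$ with $e^{-2\varepsilon}\rho_k\ge a$ for infinitely many $k$. Apply Lemma 3 to a fixed closed ball $E\subset B(m,D+\eta)\cap\{U<u\}$. Decrease $\delta$ so that $U<u-\delta$ on $E$. This gives the required bound.

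For Theorem 3(b), choose a nonglobal local minimum $m$ and a constant $C$ with

$$\limsup T_k/t_k<C<\kappa\lambda(m)D(m)^2.$$

Then $m$ is nondegenerate. Any other point of $B(m,D(m))$ with value $U(m)$ would be a local minimum, contrary to Condition 2. So Lemma 4 applies with $D=D(m)$, and $\rho^*<1$. For small $\varepsilon$ and large $k$, its bound with $L=\infty$ is less than $\frac12$.

With positive probability, the first move lands in $G_k\cap\{U\le U(m)+\tau\}$ and the next $k-1$ proposals are rejected. For large $k$, the state at time $k$ is then $k$-settled. The chain therefore remains in $G_k$ at all times $n\geq1$ with positive probability. □

### 4.2. Proof of Theorem 4.

Choose $C/2<C_-<C<C_+$. We use $C_-$ in Lemmas 2 and 3, and in the definitions of $\tau$ and $E_k$. We use $C_+$ in Lemma 4. Let $m^*$ be the global minimum in case (a), and $m_2$ in case (b). Put $k'=\lceil k/2\rceil$. By Theorem 3 and (4.3), for every $\delta>0$ the event $\Omega_k=\Omega_k(U^*,\delta)$ occurs for all large $k$ w.p.1.

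Since the global minima are nondegenerate, a proposal from $E_k(m^*)$ is accepted with probability at most $c(\sqrt\tau/b)^d$. Thus, after a trial hits $E_k(m^*)$, with probability at least $\frac12$ all proposals are rejected until $b\le N\sqrt\tau$. This takes $O(N^3)$ steps and leaves the state $k'$-settled at $m^*$.

For any fixed $a$ and $M$, a trial starting within $Ms$ of $m^*$ hits $E_k(m^*)$ with probability at least $a^N/k$ for large $k$. This follows from Lemma 3 with $D$ sufficiently small.

(a) Combine these observations with Lemma 2(b), taking $a=2$. The probability that $\Omega_k$ occurs with no $k'$-settled state during $[k',k]$ is at most $\exp(-c2^N/N^3)$.

In Lemma 4 we may take $D$ arbitrarily large. The probability of settling during $[k',k]$ and later leaving $G_{k'}$ is then at most $c\sum_{i\ge k'}2^{-N_i}/i=O(N2^{-N})$.

Both bounds are summable along $k=2^j$. Hence, w.p.1, for all large $j$ we have $X_n\in G_{2^{j-1}}$ for every $n\ge2^j$. This proves (a).

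(b) Let $D=|m_1-m_2|$. Choose $\lambda\in(\lambda(m_1),\lambda(m_2))$ with $C>e^{4\gamma}\kappa\lambda D^2$, and take $C_\pm$ so close to $C$ that

$$C_-/\lambda(m_1)>C/\lambda>C_+/\lambda(m_2).$$

Put $a_k=e^{-\gamma d}\rho_k(C/\lambda,D)$ and $L=\lfloor ka_k^{-N}\rfloor$. By (4.1), $1<\inf a_k\le\sup a_k<\infty$, so $L=o(k)$.

Note that $\rho_k(z,D)$ is proportional to $z^{d/2}$. Use Lemma 3 near $m_1$, the observation above near $m_2$, and Lemma 2(b) elsewhere. For small $\varepsilon,\delta>0$, every trial from $\{U\le U^*+\delta\}$ then hits $E_k(m_2)$ with probability at least $(e^\varepsilon a_k)^N/k$. The probability that $\Omega_k$ occurs with no state $k'$-settled at $m_2$ during $[k-L,k]$ is thus at most $\exp(-ce^{\varepsilon N}/N^3)$.

By Lemma 4 and (4.1), after decreasing $\varepsilon$ if necessary, the probability of leaving $G_{k'}$ within $L$ steps of the first such state is at most $(2L/k)(e^{-\varepsilon}a_k)^N\le2e^{-\varepsilon N}$. Hence $P\{X_k\in G_{k'}\}\to1$. □

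### 4.3. Strings of accepted moves.

Two computations underlie Lemmas 2–4. Suppose that $n$ consecutive acceptances end with step size $b_f=\sqrt{v/N}$. The step sizes used were $b_fe^{-\gamma i}$, $1\le i\le n$. Since $\sum_{i=1}^n(N-i)=\frac12(N^2-(N-n)^2-n)$,

$$\Pi_n(v):=\prod_{i=1}^n\Big(\frac{\tau}{b_f^2e^{-2\gamma i}}\Big)^{d/2}=\frac1k\,e^{\gamma d(n-N)^2/2}\Big[\Big(\frac{Ce^\gamma}{v}\Big)^{d/2}N^{-\alpha}\Big]^n.\tag{4.4}$$

Next let $m$ be a nondegenerate local minimum and $\lambda=\lambda(m)$. By the Morse lemma [15], there is a diffeomorphism $\Phi$ from a ball about $0$ onto a neighborhood of $m$ with $U(\Phi(z))=U(m)+|z|^2/2$. Necessarily $|\det\Phi'(0)|=\lambda^{-d/2}$. We call the image of a small open ball about $0$ a *Morse neighborhood*.

On a sufficiently small Morse neighborhood, the map $y\mapsto h=(U(y)-U(m))/\tau$ carries $(2\pi b^2)^{-d/2}dy$ to a measure that, on the range of the map, lies within factors $e^{\pm\varepsilon}$ of

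$$\Big(\frac{\tau}{\lambda b^2}\Big)^{d/2}\nu(dh),\qquad\nu(dh)=\frac{h^\alpha\,dh}{\Gamma(d/2)}.\tag{4.5}$$

This leads us to define $Z_0=1$ and

$$Z_n(h_0,H)=\int_{[0,H]^n}\prod_{i=1}^ne^{-[h_i-h_{i-1}]^+}\,\nu(dh_i).$$

**CLAIM.** *For each $\varepsilon>0$ there are $\theta\in(0,1)$ and $M_0<\infty$ such that, for all $n\ge0$ and $h\ge0$ (with $0^0=1$),*

$$M_0^{-1}(e^{-\varepsilon}\Lambda n^\alpha)^n\le Z_n(h,M_0n)\le Z_n(h,\infty)\le M_0e^{\theta h}(e^\varepsilon\Lambda n^\alpha)^n.$$

*Proof.* For $0<\vartheta<1$, the function $\vartheta(1-\vartheta)e^{\vartheta z-[z]^+}$ is a probability density on $\mathbb R$, with mean $(1-\vartheta)^{-1}-\vartheta^{-1}$.

Suppose that $\alpha>0$. For small $\eta>0$, let $J_\eta$ be the integral in (3.2) taken over $[\eta,1-\eta]$. Let $\vartheta(\cdot)$ be the decreasing bijection from $[0,1]$ to $[\eta,1-\eta]$ with $\vartheta'=-J_\eta(\vartheta(1-\vartheta))^{-1/\alpha}$. Put $\phi=-\alpha/\vartheta'$. Then $\phi(0)=\phi(1)\to0$ as $\eta\to0$, and

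$$\frac{\phi^\alpha}{\vartheta(1-\vartheta)}=\Big(\frac\alpha{J_\eta}\Big)^\alpha,\qquad\phi'=\frac1{1-\vartheta}-\frac1\vartheta,\qquad\int_0^1\vartheta\phi'=[\vartheta\phi]_0^1+\alpha\le\alpha.\tag{4.6}$$

Write $\vartheta_i=\vartheta(i/n)$ and $\delta_i=\vartheta_{i-1}-\vartheta_i$.

For the upper bound, use $h^\alpha\le(\alpha/e\delta_i)^\alpha e^{\delta_ih}$ and (4.6) to obtain

$$\int_0^\infty e^{-[h_i-h_{i-1}]^+}e^{\vartheta_ih_i}h_i^\alpha\,dh_i\le\frac{(\alpha/e\delta_i)^\alpha\,e^{\vartheta_{i-1}h_{i-1}}}{\vartheta_{i-1}(1-\vartheta_{i-1})}\le\Big(1+\frac cn\Big)\Big(\frac{\alpha n}{eJ_\eta}\Big)^\alpha e^{\vartheta_{i-1}h_{i-1}}.$$

Insert the factor $e^{\vartheta_nh_n}\ge1$ into $Z_n$ and integrate successively over $h_n,\dots,h_1$. For small $\eta$, this proves the upper bound with $\theta=1-\eta$.

For the lower bound, we may take $h_0=0$, since $Z_n$ is nondecreasing in $h_0$. Restrict $h_1$ to $[n\phi(0),n\phi(0)+1]$. Change measure so that the increments $z_i=h_i-h_{i-1}$, $i\ge2$, are independent with the densities above and parameters $\vartheta_i$. They have means $\phi'(i/n)$ and bounded variances. By Kolmogorov's inequality and (4.6), with probability tending to one,

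$$\max_{1\le i\le n}|h_i-n\phi(i/n)|\le n^{2/3},\qquad\sum_{i\ge2}\vartheta_iz_i\le\alpha n+n^{2/3}.$$

On this event, $0<h_i\le M_0n$ for a suitable $M_0$. The weight remaining after the change of measure satisfies

$$e^{-h_1}h_1^\alpha\prod_{i\ge2}\frac{h_i^\alpha e^{-\vartheta_iz_i}}{\vartheta_i(1-\vartheta_i)}\ge e^{-n\phi(0)-o(n)}\Big(\frac{\alpha n}{eJ_\eta}\Big)^{\alpha n}.$$

For small $\eta$, this proves the lower bound for large $n$. Enlarging $M_0$ covers the other $n$.

If $\alpha=0$, the same arguments apply with $\vartheta\equiv\frac12$ and $\phi\equiv\eta$. There are no powers of $h_i$, and each step contributes $1/(\vartheta(1-\vartheta))=4$. □

We will combine the claim with (4.4) through the identity

$$\Pi_n(v)\,(\lambda^{-d/2}\Lambda n^\alpha)^n=\frac1k\,e^{\gamma d(n-N)^2/2}\,(n/N)^{\alpha n}f(v)^n.\tag{4.7}$$

### 4.4. Proofs of Lemmas 2 and 3.

Both proofs begin by bringing the step size into a convenient range. Consider a trial with $x$ in a fixed compact set, and put $g=\sup_{B(x,s)}|\nabla U|$. We show that, with probability at least

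$$\exp\big(-c\log(2+g/\sqrt\tau)-c\log^2N\big),\tag{4.8}$$

it reaches in $O(N^2)$ steps a state $(x',b')$ with

$$|x'-x|\le s,\qquad N\sqrt\tau\le b'\le R.\tag{4.9}$$

The constants $c$ and $R\ge1$ do not depend on $C$.

Choose $R$ so that the bound (4.2) is at most $\frac12$ for $b>R$. If $b>R$, require rejections until the step size is at most $R$. The step sizes decrease geometrically, so the probability of this is bounded below.

If $b<N\sqrt\tau$, write $\beta$ for the current step size divided by $\sqrt\tau$. Call a step *good* if it is accepted and has length at most $\sqrt{\tau(\beta\wedge1)}$. Require good steps until $\beta\ge N$. Their total length is $O(\sqrt\tau\log N)=o(s)$.

A displacement of length at most $\sqrt\tau$ that has nonpositive inner product with the gradient raises $U$ by at most $c\tau$. Hence each step is good with probability at least $c(1\wedge\beta^{-d})$. When $\beta\le1$, the probability that it is not good is also at most

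$$P\{|W|^2>1/\beta\}+g\beta E|W|/\sqrt\tau\le d\beta(1+g/\sqrt\tau).$$

The steps for which this last bound is below $\frac12$ together cost a constant factor. There are $O(\log(2+g/\sqrt\tau))$ other steps with $\beta\le1$, and $O(\log N)$ steps with $1<\beta<N$. This proves (4.8).

*Proof of Lemma* 2. The bound (4.8) is at least $e^{-cN}$ for large $k$. Starting from (4.9), let

$$F=\{y\in B(x',N\sqrt\tau):U(y)\le U(x')+s^2\},$$

and suppose that $\operatorname{vol}(F)\ge\mu s^d$ for a constant $\mu>0$.

Let $n\ge0$ be the least integer with $b'e^{\gamma n}\ge N^{-1/2}$. Since $N\sqrt\tau=\sqrt C\,N^{1/d}e^{-\gamma N}$, we have $n\le N$ for large $k$. Require $n$ acceptances at points of $F$ whose energies are nonincreasing.

These sequences have volume at least $\operatorname{vol}(F)^n/n!\ge(\mu N^\alpha\tau^{d/2})^n$. Only the first move can be uphill, so the product of the acceptance probabilities is at least $e^{-N}$. Each move has length at most $2b'$, so the exponential factors in the Gaussian densities have a product bounded below. By (4.4), the string has probability at least

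$$ce^{-N}k^{-1}e^{\gamma d(n-N)^2/2}(c\mu C^{d/2})^n.$$

This also holds when $n=0$.

The step size is now in $[N^{-1/2},R]$, so the next move enters $E_k(m^*)$ with probability at least $e^{-cN}$. For fixed $z>0$, the function $e^{\gamma d\xi^2/2}z^\xi$ has a positive infimum over $\xi\in\mathbb R$. Taking $\xi=n-N$, we find that the hitting probability is, for large $k$, at least

$$(c_4\mu C^{d/2})^N/k,\tag{4.10}$$

where $c_4$ does not depend on $\mu$ or $C$.

By Taylor's formula, $F$ always contains a half-ball of radius $cs$. Thus some $\mu>0$ independent of $C$ is available, which proves (a).

For (b), we show that any prescribed $\mu$ is available if $\delta$ is small and $M$ is large. Otherwise, there is a sequence $k\to\infty$ with points $x'\to x^*$ such that $U(x^*)=u$, $\operatorname{dist}(x',S_u)/s\to\infty$, and $\operatorname{vol}(F)<\mu s^d$. Locally uniformly in $z$,

$$\frac{U(x'+sz)-U(x')}{s^2}=\Big\langle\frac{\nabla U(x')}s,z\Big\rangle+\frac12\langle z,HU(x^*)z\rangle+o(1).$$

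If $\nabla U(x^*)\ne0$ or $x^*\in S_u$, then $|\nabla U(x')|/s\to\infty$. In that case, $(F-x')/s$ asymptotically fills half of every fixed ball about $0$.

In the remaining case, $HU(x^*)$ is not positive definite. The symmetric set $\{z:\langle z,HU(x^*)z\rangle\le1\}$ then has infinite volume, and $(F-x')/s$ eventually contains at least half of its intersection with any such ball. In both cases $\operatorname{vol}(F)/s^d\to\infty$, a contradiction. □

*Proof of Lemma* 3. Now $g=O(s)$, so (4.9) is reached with probability at least $e^{-o(N)}$. Fix a small $\eta\in(0,1)$. Choose $b^*\in\mathcal B$ such that $v^*=N(b^*)^2$ attains the supremum defining $\rho_k$ to within a factor $e^{-\eta}$. By (4.1), $v^*$ lies in a compact subset of $(0,\infty)$ that does not depend on $k$ or $\eta$.

The nonnegative multiples of $\gamma'$ are dense in the compact subgroup of $\mathbb R/\gamma\mathbb Z$ generated by $\gamma'$. Hence there is $j_0=j_0(\eta)$ such that we can always find $0\le j\le j_0$ and $n\in\mathbb Z$ with

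$$b_f=b'e^{n\gamma-j\gamma'}\in[e^{-\eta}b^*,e^\eta b^*].$$

Require $j$ rejections. Each has probability bounded below. Indeed, if $|W|$ lies in a suitable fixed interval of small positive numbers, the proposal stays in a Morse neighborhood of $m$ and raises the energy by at least $cN^2\tau$, while $T\le2\tau$.

If $n\le0$, the step size is already between $cN^{-1/2}$ and $R$. The next move then enters $E$ with probability at least $\operatorname{vol}(E)e^{-cN}$. This suffices, because $1/k=e^{-\gamma dN^2/2}$.

Otherwise $1\le n\le N$ for large $k$. Put $v=Nb_f^2$, and apply (4.5) and the claim with $\eta$ in place of $\varepsilon$. Require $n$ acceptances in the Morse neighborhood with all $h_i\le M_0n$. These moves have length $O(s)$, so the Gaussian exponential factors again have a product bounded below. By (4.7), the string has probability at least

$$\frac ck\,e^{\gamma d(n-N)^2/2}(n/N)^{\alpha n}(e^{-2\eta}f(v))^n\ge\frac ck\,(e^{-2\eta}f(v))^N.$$

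Here we used $(n/N)^{\alpha n}\ge e^{-\alpha(N-n)}$ and the boundedness of $\log f(v)$.

The chain is now within $o(1)$ of $m$ and has energy at least $U(m)$. Its next move enters $E$ with probability at least $c\operatorname{vol}(E)e^{-N(D+2\eta)^2/2v}$. Finally,

$$e^{-2\eta}f(v)e^{-(D+2\eta)^2/2v}\ge e^{-c\eta}\rho_k,$$

with $c$ independent of $\eta$ and $M$. Taking $\eta$ small proves the lemma. □

### 4.5. Proof of Lemma 4.

We must show that no other way of escaping is appreciably more likely than the one just constructed. Assume that $U(m)=0$, and write $\lambda=\lambda(m)$ and $h(x)=U(x)/\tau$. It suffices to prove the lemma with $5\varepsilon$ in place of $\varepsilon$.

Take $\theta$ from the claim. Choose $\eta\in(0,D/3)$ so small that

$$f(v)e^{-(D-3\eta)^2/2v}\le e^\varepsilon\rho_k\qquad\text{for }v=Nb^2,\ b\in\mathcal B.\tag{4.11}$$

This is possible by (4.1), because the left side converges uniformly in $v$ as $\eta\to0$.

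Let $G\subset B(m,\eta)$ be a Morse neighborhood on which (4.5) holds. Choose $\delta>0$ such that $U>\delta$ on $\overline{B(m,D-\eta)}\setminus G$. Define

$$A=G\cup\{U>\delta\},\qquad V=e^{\theta h}1_A,$$

$$q=2+\gamma/\gamma',\qquad\bar b=N^q\sqrt\tau,\qquad w(b)=(b/\bar b)^2\wedge(\bar b/b)^d.$$

For large $k$, we have $G_k=G\cap\{h\le N^3\}$, and $V\ge e^{\theta N^3}$ on $A\setminus G_k$.

Call an accepted move from $G_k$ to the complement of $A$ a *long jump*. It has length at least $D-2\eta$. Its probability at step size $b$ is therefore at most

$$(2\pi b^2)^{-d/2}e^{-(D-2\eta)^2/2b^2}Q_k\le cQ_ke^{-(D-3\eta)^2/2b^2}.\tag{4.12}$$

*Step* 1. *Drift.* In Steps 1–3, all temperatures are at most $\tau$. For $x\in G_k$ with $h=h(x)\ge1$, the gradient is comparable in size to $\sqrt{\tau h}$. Take $r=c\sqrt{\tau h}$ with $c$ small. Then $B(x,r)\subset G$, hypothesis (i) of Lemma 1 holds, and $|\nabla U(x)|\,r\ge c\tau h$. By (4.5), the integral in (iii) is at most

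$$c\tau^{d/2}h^\alpha+O(e^{-c/\tau})\le cr^d/h.$$

Lemma 1 thus applies whenever $h$ exceeds a constant $H\ge1$. The ratio $r/\bar b$ lies between two fixed powers of $N$, so

$$EV(X')\le V(x)-N^{-c}w(b)V(x)\qquad(x\in G_k,\ h(x)>H).\tag{4.13}$$

If instead $x\in G_k$, $h(x)\le H$, and $b\ge\bar b$, then

$$E\{V(X');\text{ acceptance}\}\le b^{-d}\int_Ae^{\theta h(y)-[h(y)-H]^+}dy\le c(\sqrt\tau/b)^d=cN^{-qd}w(b).\tag{4.14}$$

*Step* 2. *One excursion.* Restart the clock at a state with $X_0\in G_k$, $h(X_0)\le2H$, and step size below $e^\gamma\bar b$. Let $\sigma$ be the first time $n\ge1$ at which either $X_n\notin G_k$, or both $h(X_n)\le H$ and $b_n<\bar b$. We call the path up to $\sigma$ a *$k$-excursion*, and say that it *escapes* if $\sigma<\infty$ and $X_\sigma\notin G_k$.

Let $S=\sum_{1\le n<\sigma}w(b_n)1_{\{h(X_n)\le H\}}$. At any time contributing to $S$, we have $b_n\ge\bar b$. The visit to that position contributes at most $(1-e^{-d\gamma'})^{-1}$ in all, since rejections shrink the step size geometrically.

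Since $V\ge1$ on $A$, (4.14) shows that, with probability at least $\frac12$, no proposal in $A$ is accepted before the step size falls below $\bar b$ or a long jump occurs. In that event the excursion ends with this visit. Hence $ES\le2(1-e^{-d\gamma'})^{-1}$.

Also, $EV(X_1)\le2e^{2\theta H}$. Summing (4.13) and (4.14) up to $\sigma$ and using Fatou's lemma, we obtain

$$E\{V(X_\sigma);\sigma<\infty\}\le c,\qquad E\sum_{0\le n<\sigma}w(b_n)V(X_n)\le N^c.\tag{4.15}$$

By the first bound, escape into $A\setminus G_k$ has probability at most $ce^{-\theta N^3}$. For $b<\bar b$ and large $k$, the right side of (4.12) is at most $e^{-N^3}w(b)$. By the second bound, a long jump with such a step size has probability at most $N^ce^{-N^3}$.

*Step* 3. *Long jumps with large step size.* Start from $x\in G_k$ and $b\in\mathcal B\cap[\bar b,e^\gamma\bar b)$. We show that the probability of leaving $G_k$ by a long jump, before the step size falls below $\bar b$, is at most

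$$V(x)\,Q_k\,k^{-1}(e^{4\varepsilon}\rho_k)^Ne^{c\log^2N}.\tag{4.16}$$

Fix the pattern of $n$ acceptances and $j$ rejections preceding the jump. It determines the final step size $b_f=\sqrt{v/N}\ge\bar b$. Put

$$n_0=\lfloor\gamma^{-1}\log(b_f/\bar b)\rfloor,\qquad l=n-n_0.$$

Since $b_f<\bar be^{\gamma(n+1)-\gamma'j}$, we have $l\ge0$ and $j<(l+1)\gamma/\gamma'$. The binomial theorem gives $\binom{n+j}j\le N^j(1+1/N)^{n+j}$. For large $k$, the number of patterns with given $n_0$ and $l$ is therefore at most

$$2(N+1)^{(l+1)\gamma/\gamma'}e^{\varepsilon(n_0+l)}.\tag{4.17}$$

The $i$th acceptance from the end uses a step size at least $b_fe^{-\gamma i}$. We use this bound for $i\le n_0$, and the bound $\bar b$ for the other $l$ acceptances. Bound each rejection probability by $1$ and each Gaussian density by its maximum. By (4.5), the probability of following the pattern within $G_k$ is at most

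$$(e^\varepsilon\lambda^{-d/2})^n\,\Pi_{n_0}(v)\,N^{-qdl}\,Z_n(h(x),N^3).$$

Integrating out the last $l$ variables gives $Z_n(h,N^3)\le(cN^{3d/2})^lZ_{n_0}(h,\infty)$.

Apply the claim and (4.7), and multiply by (4.12) and (4.17). Our choice of $q$ gives $(3/2-q)d+\gamma/\gamma'<-1$. With $\xi=n_0-N$, the patterns with given $n_0$ and $l$ thus contribute at most

$$\frac{V(x)Q_k}{k}\,N^c\Big(\frac cN\Big)^l\max_v\Big\{e^{\gamma d\xi^2/2}(n_0/N)^{\alpha n_0}(e^{3\varepsilon}f(v))^{N+\xi}e^{-N(D-3\eta)^2/2v}\Big\},$$

where the maximum is over the values of $v$ arising from these patterns.

The definition of $n_0$ gives $\log v=2\gamma\xi+O(\log N)$, and hence $\log f(v)=-\gamma d\xi+O(\log N)$, uniformly in $n_0$. Moreover, $(n_0/N)^{\alpha n_0}\le e^{\alpha(\xi+\xi^2/N)}$. By (4.11), the expression in braces is at most

$$(e^{4\varepsilon}\rho_k)^N\exp\big(-\gamma d\xi^2/2+\alpha\xi^2/N+c|\xi|\log N\big).$$

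Summing over $l$ and $n_0$ proves (4.16).

*Step* 4. *Conclusion.* Within an excursion, every maximal run of times with $b_n\ge\bar b$ starts with $b_n\in[\bar b,e^\gamma\bar b)$, where $w(b_n)\ge e^{-\gamma d}$. Apply (4.16) at each such start and sum using (4.15). Since $Q_k\ge\operatorname{vol}(G_k)\ge e^{-cN}$, the two escape probabilities found in Step 2 are negligible beside the resulting bound. For large $k$, a $k$-excursion therefore escapes with probability at most

$$Q_k(e^{5\varepsilon}\rho_k)^{N_k}/k.\tag{4.18}$$

A $k$-settled state is an admissible start for a $k$-excursion. Since $t_{i+1}/t_i\to1$ and $N_{i+1}/N_i\to1$, an $i$-excursion that ends without escaping ends at an admissible start for an $(i+1)$-excursion.

We may thus divide the path into excursions with indices $k,k+1,\dots$, stopping if one escapes or never ends. The excursion with index $i$ begins no earlier than time $i$, so its temperatures are at most $Ct_i$. At most $L$ excursions are involved in the first $L$ steps, and $G_i\subset G_k$. Summing (4.18) over these excursions completes the proof. □

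*Remark* 1. The analysis separates the sources of the threshold. Inflating the step size produces the factor $e^{-2\gamma N_k}$ in (1.2). The final jump is made at step size about $D(m)/\sqrt{dN_k}$, which produces $D(m)^2/N_k$. Fluctuations of the energy along the string of acceptances produce $(\Lambda N_k^\alpha)^{-2/d}$. The rejection gain $\gamma'$ has no effect on $t_k$ or $C_0$.

*Remark* 2. We have not decided the boundary case $C=C_0$. Theorem 1 holds for every rule for choosing $b_k$, whereas Theorems 2–4 are proved for (3.1). They do not cover the coordinatewise, batched implementation in [4].

## REFERENCES

[1] A. AUGER AND N. HANSEN, *Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: The (1+1) ES with generalized one-fifth success rule*, arXiv:1310.8397, 2013.

[2] C. J. P. BÉLISLE, *Convergence theorems for a class of simulated annealing algorithms on* $\mathbb R^d$, J. Appl. Probab., 29 (1992), pp. 885–895.

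[3] T. S. CHIANG, C. R. HWANG, AND S. J. SHEU, *Diffusion for global optimization in* $\mathbb R^n$, SIAM J. Control Optim., 25 (1987), pp. 737–752.

[4] A. CORANA, M. MARCHESI, C. MARTINI, AND S. RIDELLA, *Minimizing multimodal functions of continuous variables with the "simulated annealing" algorithm*, ACM Trans. Math. Software, 13 (1987), pp. 262–280.

[5] N. FOURNIER AND C. TARDIF, *On the simulated annealing in* $\mathbb R^d$, J. Funct. Anal., 281 (2021), 109086.

[6] S. B. GELFAND AND S. K. MITTER, *Metropolis-type annealing algorithms for global optimization in* $\mathbb R^d$, SIAM J. Control Optim., 31 (1993), pp. 111–131.

[7] M. GERBER AND L. BORNN, *Convergence results for a class of time-varying simulated annealing algorithms*, Stochastic Process. Appl., 128 (2018), pp. 1073–1094.

[8] T. GLASMACHERS, *Global convergence of the (1+1) evolution strategy to a critical point*, Evol. Comput., 28 (2020), pp. 27–50.

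[9] W. L. GOFFE, G. D. FERRIER, AND J. ROGERS, *Global optimization of statistical functions with simulated annealing*, J. Econometrics, 60 (1994), pp. 65–99.

[10] B. HAJEK, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988), pp. 311–329.

[11] R. A. HOLLEY, S. KUSUOKA, AND D. W. STROOCK, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal., 83 (1989), pp. 333–347.

[12] C. R. HWANG, *Laplace's method revisited: Weak convergence of probability measures*, Ann. Probab., 8 (1980), pp. 1177–1182.

[13] S. KERN, S. D. MÜLLER, N. HANSEN, D. BÜCHE, J. OCENASEK, AND P. KOUMOUTSAKOS, *Learning probability distributions in continuous evolutionary algorithms: A comparative review*, Nat. Comput., 3 (2004), pp. 77–112.

[14] M. LOCATELLI, *Convergence of a simulated annealing algorithm for continuous global optimization*, J. Global Optim., 18 (2000), pp. 219–233.

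[15] J. MILNOR, *Morse Theory*, Princeton University Press, Princeton, NJ, 1963.

[16] G. O. ROBERTS AND R. L. TWEEDIE, *Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms*, Biometrika, 83 (1996), pp. 95–110.

[17] A. SARD, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., 48 (1942), pp. 883–890.

[18] M. VIHOLA, *On the stability and ergodicity of adaptive scaling Metropolis algorithms*, Stochastic Process. Appl., 121 (2011), pp. 2839–2860.
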